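# Endogenous Experimentation and Efficient Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study games played by agents who use one of the learning rules of Heller and Sarin. Payoffs are losses. An agent sees only her own loss and always takes the action with the smallest accumulated loss per unit of experience. A period in which an action is not taken counts as a fraction $\gamma$ of a unit. We assume idiosyncratic payoff shocks, which may be rare but can reverse any ranking of action profiles. Consider a finite game, with any number of players, in which all players have the same expected payoffs and these differ across profiles. We prove that for every sufficiently small $\gamma>0$, from every initial condition and with probability one, the optimal profile is played in all but a long-run fraction $O(\gamma)$ of periods. The same holds for unanimous participation in stag hunts with a safe outside option, however risky participation is. With $\gamma=0$, in contrast, every strict equilibrium can persist despite occasional random experimentation.

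## 1 Introduction

The familiar models of learning with long memory can get stuck at any strict equilibrium. Experience with the equilibrium accumulates, each new observation matters less, and a player who experiments on her own only confirms that she should not have. This happens even when all players agree that some other outcome is better.

Heller and Sarin (2000) propose a three-parameter family of rules that contains fictitious play and payoff averaging. They observe that some of its members keep returning to inferior actions although choice is deterministic, because the score of an action recovers while the action rests. They call this endogenous experimentation. In the fixed decision problems they analyze, it is wasteful. They leave its consequences in games open.

We show that in games it can eliminate coordination failure. We consider the version of their rule in which payoffs are losses, foregone payoffs are not observed, nothing is forgotten, and a resting action gains a small amount $\gamma$ of experience each period. We assume that idiosyncratic shocks can, with some positive probability, make any profile look best to some players and worst to the rest.

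Our main result concerns teams, that is, games with common expected payoffs. Suppose that no two profiles have the same expected payoff and that $\gamma$ is below a threshold depending on the game. Then, almost surely, the optimal profile is played with long-run frequency $1-O(\gamma)$. The numbers of players and actions are arbitrary, as are the initial scores. The optimum is found even if reaching it requires all players to change their actions at once.

Under the same assumption on shocks, and again for small $\gamma$, we prove two further results. In stag hunts with a safe outside option, the rule selects unanimous participation, even when the other equilibrium is risk dominant. In an arbitrary game, if all players gain by all changing their actions, then the original profile cannot be sustained with frequency $1-O(\gamma)$.

The mechanism is as follows. Endogenous experimentation keeps a rarely used action within a few observations of the top of the ranking, however long the history. If the players happen to try a better profile together, it may therefore remain on top. The difficulty is to show that all players are near indifference at the same time, and that what they gain is not lost later. In a team, the average loss acts as a common clock. Whenever the cumulative loss, suitably detrended, sets a record, the actions tried along the way are nearly tied for every player.

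There are several other routes to equilibrium selection. Persistent mutations select risk dominant equilibria in $2\times2$ games (Kandori, Mailath and Rob (1993), Young (1993)), and logit choice selects potential maximizers (Blume (1993)). Aspiration rules favor efficiency because an outcome that satisfies everybody is absorbing, an idea that we also use. Pazgal (1997) relies on high initial aspirations. Karandikar, Mookherjee, Ray and Vega-Redondo (1998), Chasparis, Arapostathis and Shamma (2013), and Marden, Young and Pao (2014) study noiseless payoffs with small trembles.

In computer science, Claus and Boutilier (1998) document convergence to inferior equilibria in teams. The optimistic rule of Lauer and Riedmiller (2000) finds the optimum when payoffs are deterministic, and Wei and Luke (2016) discuss the obstacles created by noise. Guarantees with noise have been obtained for algorithms that observe joint actions (Wang and Sandholm (2002)) or that share a schedule of exploration phases (Yongacoglu, Arslan and Yüksel (2022)). The idea that independent score-based learners can come to experiment in step appears in work on collusion by Hansen, Misra and Pai (2021), Banchio and Mantegazza (2023), and Douglas, Provost and Sundararajan (2026). We know of no earlier result in which a myopic rule with fixed parameters, using only own payoffs, selects the optimum of a noisy team almost surely from every initial condition.

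Section 2 describes the games and the rule. Section 3 contains the results and their proofs. Section 4 lists open questions.

## 2 The Model

There are $n$ players. Player $k$ has a finite set $A_k$ of $m_k\ge2$ actions. We treat these sets as disjoint and write $A=\prod_kA_k$ and $m=\sum_km_k$. In period $t=0,1,\dots$ the players choose a profile $a_t\in A$. Nature then draws a state $\omega_t$ from a fixed distribution on a finite set, independently of the past. Every state has probability at least $\mu>0$.

The payoff of player $k$ is $-\lambda_k(a_t,\omega_t)$, where the loss $\lambda_k$ lies in $[0,1]$. Her expected loss at $a$ is $c_k(a)$, which we assume to be positive. Let $c_k^+=\max_ac_k(a)$.

In the model of Heller and Sarin, each action $i$ has a score $S^i$ and an experience counter $N^i$. Let $I^i_t$ indicate that $i$ is played in period $t$, and let $\pi^i_t$ be the payoff it yields or would have yielded. Then

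$$N^i_{t+1}=\rho N^i_t+\gamma+(1-\gamma)I^i_t,\qquad N^i_{t+1}S^i_{t+1}=\rho N^i_tS^i_t+\big(\delta+(1-\delta)I^i_t\big)\pi^i_t .$$

We take $\rho=1$ and $\delta=0$, and let player $k$ have her own $\gamma_k\in[0,1)$. Call $x^i=-S^i$ the *index* of action $i$. For $i\in A_k$ the rule becomes

$$x^i_t=\frac{C^i_t}{N^i_t},\qquad C^i_{t+1}=C^i_t+I^i_t\,\lambda_k(a_t,\omega_t),\qquad N^i_{t+1}=N^i_t+\gamma_k+(1-\gamma_k)I^i_t. \tag{1}$$

Each player chooses an action with the lowest index. Ties are broken in any way that does not anticipate the states. Initial indices are arbitrary, and initial counters are arbitrary positive numbers.

**Definition 1** A realized loss of player $k$ is *low* if it is at most $\min_ac_k(a)$, and *high* if it exceeds $c_k^+$. Shocks are *rich* if, for every profile and every set of players, some state gives low losses to the players in the set and high losses to the others.

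We assume throughout that shocks are rich. The states in question may be as unlikely as one wishes. The leading example has losses in $\{0,1\}$, independent across players given the profile, with $0<c_k(a)<1$.

Some idiosyncrasy is needed. Two players with identical parameters, initial conditions, tie-breaking rules and realized losses always act alike, and so never reach an asymmetric optimum. Players can also create rich shocks themselves, by replacing each loss $\lambda$ with a private coin that shows 1 with probability $(1+\lambda)/3$ and 0 otherwise.

**Definition 2** The game is a *generic team* if all players have the same expected loss function $c$, and $c$ takes different values at different profiles. Its minimizer is denoted $a^*$.

**Definition 3** The game is a *stag hunt* if each player has two actions, joining and staying out, with the following properties. Staying out gives player $k$ an expected loss $h_k$ that does not depend on the others. The profile $a^*$ at which everybody joins satisfies $c_k(a^*)<h_k$ for all $k$.

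Definition 3 does not restrict the loss from joining when somebody else stays out.

## 3 Analysis

Fix $\Delta\in(0,1)$ small enough that, for every player $k$:

- all her expected losses are at least $\Delta$;
- any two unequal expected losses differ by at least $\Delta$;
- every high loss is at least $c_k^++\Delta$.

From now on $\gamma=\max_k\gamma_k$ and $\underline\gamma=\min_k\gamma_k$. Let $X^i_t$ be the number of plays of $i$ before $t$. Define

$$y^k_t=\min_{i\in A_k}x^i_t,\qquad f^k_t=\frac1t\sum_{s<t}c_k(a_s),\qquad w_k=1+\gamma_k(m_k-1).$$

Let $\mathcal F_t$ be the history up to and including $a_t$, but not $\omega_t$. For $i\in A_k$, the process

$$M^i_t=\sum_{s<t}I^i_s\big(\lambda_k(a_s,\omega_s)-c_k(a_s)\big)$$

is a martingale with increments bounded by one.

### 3.1 $\delta=0,\ \gamma=0,\ \rho=1$

Here the index is an ordinary average. We record the standard lock-in argument as a benchmark.

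**Proposition 1** Let $a$ be a strict equilibrium, at which every unilateral deviation costs at least $g>0$. Suppose that all $\gamma_k=0$, and that in period $t$ each player independently tries a uniformly drawn action with probability $\varepsilon_t\le g/(4n)$. Let $x^j_0=c_k(j,a_{-k})$ for $j\in A_k$. As the initial counters grow, the probability that every $a_k$ has the lowest index forever tends to one.

**Proof.** Stop the process when some $a_k$ first loses its lead. Until then, each play of $j$ has a conditional expected loss within $g/4$ of $x^j_0$. Consider the sum of the deviations from these conditional expectations over the first $q$ plays of $j$. By Azuma's inequality, its absolute value reaches $g(N^j_0+q)/4$ with probability at most $2\exp(-g^2(N^j_0+q)/32)$. The sum of these bounds over $q$ and $j$ tends to zero. Outside these events every index stays less than $g/2$ from its initial value, so the process is never stopped. ∎

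### 3.2 $\delta=0,\ \gamma>0,\ \rho=1$

In the rest of the paper all $\gamma_k$ are positive and there is no random experimentation. Note that $N^i_t\ge\gamma_kt$ and $N^i_t\ge X^i_t$. This subsection gives three lemmas that hold in every game.

Our bookkeeping device is the *surplus* of an action at a level $\ell\in[0,1]$:

$$D^i_t=\ell N^i_t-C^i_t=N^i_t(\ell-x^i_t).$$

It changes by $\ell-\lambda_k$ when $i$ is played, and by $\gamma_k\ell$ when it is not.

**Definition 4** A date $t$ is *regular* if $N^i_t\le t$ and $0\le x^i_t\le1$ for all $i$. It is *$(\varepsilon,K)$-quiet* if $|M^i_t-M^i_\tau|\le K+\varepsilon(t-\tau)$ for all $i$ and all $\tau\le t$. An action $i\in A_k$ is *$K$-close* at $t$ if $x^i_t\le y^k_t+K/t$. A profile is $K$-close if all its actions are.

Every date after a regular date is regular. From then on, $x^i$ moves by at most $1/N^i$ per period.

**Lemma 1** Fix $\varepsilon\in(0,1]$. Almost surely:

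(a) every action is played infinitely often, and all late dates are regular;

(b) $w_ky^k_t\le f^k_t+o(1)$, and $\limsup x^i_t\le\limsup y^k_t$ for $i\in A_k$;

(c) the dates that are not $(\varepsilon,K)$-quiet have upper density at most $4m/(\varepsilon K)$.

**Proof.** Summing (1) and using $M^i_t=o(t)$ gives

$$\sum_{i\in A_k}N^i_t=w_kt+O(1),\qquad \sum_{i\in A_k}N^i_tx^i_t=tf^k_t+o(t). \tag{2}$$

If $i$ was last played at $\tau<t$, then $C^i_t\le C^i_\tau+1$, so

$$x^i_t\le\max(y^k_\tau,0)+1/(\gamma_kt). \tag{3}$$

The index of an action played finitely often tends to zero. If player $k$ had such an action, then $\limsup y^k_t\le0$. By (3), all her indices would have nonpositive upper limits. This contradicts (2), since $f^k_t\ge\Delta$.

Every action is therefore played infinitely often, and also skipped infinitely often. The latter fact gives $N^i_t\le t$ eventually. Since $M^i_t=o(X^i_t)$, eventually $0\le x^i_t\le c_k^++o(1)<1$. This proves (a). Part (b) follows from (2) and (3).

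For (c), let $M$ be one of the $2m$ martingales $\pm M^i$, with increments $\xi_t$. Put $q_t=\max_{\tau\le t}[M_t-M_\tau-\varepsilon(t-\tau)]$. This satisfies Lindley's recursion $q_{t+1}=\max(q_t+\xi_t-\varepsilon,0)$, so

$$q_{t+1}^2\le q_t^2+2q_t\xi_t-2\varepsilon q_t+4.$$

Azuma's inequality gives $\sup_tEq_t^2<\infty$, and hence $\sum_{t<T}q_t\xi_t=o(T)$ almost surely. Summing the display gives $\limsup T^{-1}\sum_{t<T}q_t\le2/\varepsilon$, which implies (c). ∎

We next describe a run of luck that supports a given profile.

**Definition 5** Given $\varepsilon>0$ and an integer $L$, date $\sigma$ *favors* the profile $b$ up to date $s$ if:

(i) in periods $\sigma,\dots,\sigma+L-1$, each player $k$ has a low loss when she plays $b_k$ and a high loss otherwise;

(ii) $|M^i_{s'}-M^i_{\sigma+L}|\le\varepsilon(s'-\sigma)$ for all $i$ and all $\sigma+L\le s'\le s$.

We always take $L$ large enough that $2m\sum_{r\ge L}e^{-\varepsilon^2r/2}\le1/2$.

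**Lemma 2** Let $p=\mu^L/2$, and let $b_\sigma$ be an $\mathcal F_\sigma$-measurable profile for each $\sigma$.

(a) A stopping time $\sigma$ favors $b_\sigma$ forever with conditional probability at least $p$.

(b) Let $R$ be an adapted set of dates. Almost surely, at least $p\,|R\cap[0,T]|-o(T)$ dates $\sigma\in R\cap[0,T]$ favor $b_\sigma$ forever.

**Proof.** Part (a) follows from richness and Azuma's inequality.

For (b), let $E_\sigma$ be the event that $\sigma$ favors $b_\sigma$ forever, and put

$$Y_\sigma=1_{\{\sigma\in R\}}\big(1_{E_\sigma}-P(E_\sigma\mid\mathcal F_\sigma)\big).$$

For $s\ge\sigma+L$, the event that $\sigma$ favors $b_\sigma$ up to $s$ belongs to $\mathcal F_s$. It differs from $E_\sigma$ with probability $O(e^{-\varepsilon^2(s-\sigma)/2})$. Since $E(Y_s\mid\mathcal F_s)=0$, the same bound holds for $|E\,Y_\sigma Y_s|$. Thus $E(\sum_{\sigma\le T}Y_\sigma)^2=O(T)$.

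Chebyshev's inequality and the Borel–Cantelli lemma show that the sum is $o(T)$ along the squares. As $|Y_\sigma|\le1$, it is $o(T)$ for all $T$. ∎

**Lemma 3** Let $0<\eta\le\Delta/4$, $\varepsilon=\eta^2/(100m)$, $\gamma\le\varepsilon$, and $L\ge10m(1+K/\eta)/\eta$. Suppose that $b$ is $K$-close at a regular date $\sigma$, and that the levels $\ell_k=x^{b_k}_\sigma$ satisfy

$$c_k(b)+\eta\le\ell_k\le c_k^++3\Delta/4\quad\text{for all }k.$$

Suppose that $\sigma$ favors $b$ up to $s=\sigma+r$. Let $B_s$ count the periods in $[\sigma,s)$ in which the profile is not $b$. Measure the surpluses of player $k$ at the level $\ell_k$.

(a) If $B_s\le\eta r/8$, then $D^{b_k}_s\ge\eta r/2$ for all $k$.

(b) Suppose in addition that $j\in A_k\setminus\{b_k\}$ was not played in $[\sigma+L,s)$, and that

$$(K+\gamma_kr)N^{b_k}_s<(\eta r/2)N^j_s.$$

Then $j$ is not played at $s$.

(c) Suppose that $r\ge L$, and that every profile $a\ne b$ played in $[\sigma+L,s)$ has $c_k(a)\ge\ell_k+\eta$ for all $k$. Then $B_s\le\eta r/8$.

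**Proof.** Initially $D^{b_k}_\sigma=0$ and $D^j_\sigma\le K$. Low losses are at most $\ell_k-\eta$, and high losses are at least $\ell_k+\eta$. Hence

$$D^{b_k}_s\ge\eta(r-B_s)-B_s-\varepsilon r,$$

which gives (a).

In (b), the plays of $j$ before $\sigma+L$ only reduce its surplus, so $D^j_s\le K+\gamma_kr$. The stated inequality then gives $x^j_s>x^{b_k}_s$.

We prove (c) by induction on $s$. At every date in $[\sigma,s)$ we have $D^{b_k}\ge0$. This holds up to $\sigma+L$ because the losses of $b_k$ are low, and afterwards by the induction hypothesis and (a).

Suppose that $j\ne b_k$ is played $P\ge1$ times in $[\sigma,s)$. At the last of these dates $x^j\le x^{b_k}\le\ell_k$, so

$$0\le D^j\le K+(\gamma+\varepsilon)r-\eta(P-1).$$

Summing over actions gives $B_s\le m(1+K/\eta)+\eta r/50\le\eta r/8$. ∎

### 3.3 Teams

We now come to the main result.

**Proposition 2** Consider a generic team with rich shocks. There is $\bar\gamma>0$, depending only on the game, with the following property. If $0<\gamma_k\le\bar\gamma$ for all $k$, then from every initial condition, almost surely,

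$$\limsup_{t\to\infty}\frac{X^j_t}{t}\le\frac{2\gamma_k}{\Delta}\qquad\text{for every }k\text{ and every }j\in A_k\setminus\{a^*_k\}.$$

In particular, the lower limiting frequency of $a^*$ is at least $1-2m\gamma/\Delta$.

The proof sets two facts against each other. A persistently high average loss requires many records of the cumulative loss, and at most of these the players are all nearly indifferent (Lemma 4). But a record at which a better profile is within reach has a fixed chance of being the last for a long time (Lemma 5).

We drop the player index from $c$, $c^+$ and $f$. For $v\in(0,1)$ put

$$\Phi_t=\sum_{s<t}\big(c(a_s)-v\big)=t(f_t-v).$$

Call $t\ge t_1$ a *$v$-record from $t_1$* if $\Phi_t\ge0$ and $\Phi_t\ge\Phi_\tau$ for all $\tau\in[t_1,t]$. Let $\kappa=\underline\gamma/(3m)$.

**Lemma 4** Almost surely there is a date $t_0$ with the following property. Take $v\in(0,1)$, $\chi>0$, and a sequence of intervals $[t_1,T]$ with $t_1\ge t_0$ and $T\to\infty$. Suppose that

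$$(1-\kappa)f_\tau\le v\ \text{ for }t_1\le\tau<T,\qquad \Phi_T-\max(\Phi_{t_1},0)\ge\chi T.$$

Then there is an integer $K$ such that, for large $T$, at least $\chi T/3$ dates $t\in[\chi T/4,T)$ are $v$-records from $t_1$ at which every action played in $[t_1,t)$ is $K$-close.

**Proof.** Since $\gamma_k/w_k\ge3\kappa$, Lemma 1 gives a regular date $t_0$ such that

$$(w_k-\gamma_k)\,y^k_\tau\le(1-2\kappa)f_\tau\quad\text{for all }\tau\ge t_0\text{ and all }k. \tag{4}$$

The increments of $\Phi$ are at most one, so there are at least $\chi T-1$ records before $T$. Let $\varepsilon=\kappa\Delta/m$. By Lemma 1(c), for large enough $K_0$, at least $\chi T/3$ of these records are $(\varepsilon,K_0)$-quiet and later than $\chi T/4$.

Let $t$ be such a record. Let $i\in A_k$ have been played most recently at $\tau\in[t_1,t)$. We may suppose that $i$ is not played at $t$. Let $J$ be the set of actions that $k$ plays in $(\tau,t]$, so that $i\notin J$. Measure surpluses at the level $\ell=x^i_\tau=y^k_\tau$. All of them are nonpositive at $\tau$.

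Whenever $j\in J$ is played at $s\in(\tau,t]$, (3) gives $x^j_s\le x^i_s\le\ell+1/(\gamma_ks)$, so $D^j_s\ge-1/\gamma_k$. A play lowers the surplus by at most one, and resting does not lower it. Hence $D^j_t\ge-2/\gamma_k$ for every $j\in J$.

On the other hand, $|J|\le m_k-1$, and so

$$\sum_{j\in J}D^j_t\le1+\sum_{s=\tau}^{t-1}\big[(w_k-\gamma_k)\ell-\lambda_k(a_s,\omega_s)\big].$$

Since $t$ is a record, the average of $c(a_s)$ over $[\tau,t)$ is at least $v\ge(1-\kappa)f_\tau$. By (4) and quietness, the right side is at most

$$1-\kappa\Delta(t-\tau)+m\big(K_0+\varepsilon(t-\tau)\big)=1+mK_0.$$

The action played at $t$ therefore has surplus at most $1+mK_0+2m/\gamma_k$. Together with (3), this gives

$$x^i_t-y^k_t\le\frac{2+mK_0+2m/\gamma_k}{\gamma_kt}.\qquad ∎$$

A better profile need not hold when it is first reached. An action with a small counter recovers quickly and may displace one with a large counter. The next lemma follows these displacements until they stop.

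**Definition 6** Given $\alpha\le\beta$, $\eta$ and $K$, call a profile *good* if $c(a)\le\alpha-2\eta$ and *bad* if $c(a)\ge\beta+2\eta$. A regular date $t$ is *pivotal* if:

(i) $y^k_t\in[\alpha,\beta]$ for all $k$;

(ii) some good profile is $K$-close;

(iii) in any profile that is neither good nor bad, each action has a largest counter at $t$ among its owner's actions.

**Lemma 5** Fix $K$, $0<\eta\le\Delta/4$, $\alpha\le\beta\le c^++\Delta/2$ and $v\ge\alpha$. Suppose that $\gamma\le\eta^2/(100m)$. Almost surely, the number of pivotal $v$-records from $t_1$ up to date $T$ is $O(\sqrt T)$, uniformly in $t_1$.

**Proof.** Take $\varepsilon$ and $L$ as in Lemma 3. Put $\nu=\underline\gamma\eta/4$, $r_0=\lceil L/\eta\rceil$ and $p_1=(\mu^L/2)^{|A|}$. We claim that at a large pivotal date $t$, with conditional probability at least $p_1$,

$$\Phi_{t+r}<\Phi_t\quad\text{for all }r_0\le r\le\nu t. \tag{5}$$

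During $[t,t+\nu t]$, no counter more than doubles and no index moves by more than $\eta/4$. For large $t$, every $K$-close action in this window therefore has an index in $[\alpha-\eta,\beta+\eta]$.

Divide the window into stages. The first starts at $t$, and its *target* is a $K$-close good profile. A stage that starts at $\sigma$ with target $b$ ends at the first date $\sigma'\ge\sigma+L$ at which a different good profile is played. That profile is the target of the next stage, which starts at $\sigma'$. A stage *succeeds* if $\sigma$ favors $b$ up to the end of the stage or of the window, whichever comes first.

In a successful stage, two statements hold at every date $s$ from $\sigma+L$ up to and including its end:

- $B_s\le\eta(s-\sigma)/8$;
- every player $k$ plays either $b_k$ or an action $j$ with $N^j_t<N^{b_k}_t$.

To see this, suppose that the second statement holds on $[\sigma+L,s)$. A profile other than $b$ played there is not good, and it contains an action whose counter at $t$ is not a largest one. By (iii) it is bad. Lemma 3(c) gives the first statement at $s$.

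Next, if $j\ne b_k$ has $N^j_t\ge N^{b_k}_t$, then $N^{b_k}_s\le2N^j_s$. Also $2(K+\gamma r)<\eta r/2$ for $r\ge L$. Lemma 3(b) gives the second statement at $s$.

It follows that $\sum_kN^{b_k}_t$ falls strictly from the target of a successful stage to the next target. There can thus be at most $|A|$ stages as long as all of them succeed. By Lemma 2(a), all stages succeed with probability at least $p_1$.

In that event, the current target is played in all but at most $\eta r/8+L$ of the first $r$ periods. Hence $\Phi_{t+r}-\Phi_t\le-2\eta r+\eta r/8+L$, which proves (5).

Now fix $t_1$ and a window $[u,u+\nu u]$ with $u$ large. List its pivotal records, taking each to be the first that comes at least $r_0$ periods after the preceding one. These are stopping times, and (5) at any one of them ends the list. The window therefore contains more than $r_0(\sqrt u+1)$ pivotal records with probability at most $(1-p_1)^{\sqrt u}$.

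A record from $t_1<u$ is also a record from $u$, so a union bound over $u\le t_1\le u+\nu u$ covers all $t_1$. The resulting probabilities are summable in $u$. Apply the Borel–Cantelli lemma and cover the dates up to $T$ with geometrically growing windows. ∎

**Proof of Proposition 2.** Let $\eta_1=\Delta/4$. Fix $\varepsilon_1$ and $L_1$ as in Lemma 3 for $\eta_1$ and $K=0$, and put

$$p=\frac{\mu^{L_1}}2,\qquad\theta=\frac{p\Delta^2}{1000m},\qquad\zeta=\frac{\theta\Delta}{20},\qquad\eta=\frac{\zeta\Delta}{100m},\qquad\bar\gamma=\frac{\eta^2}{100m}.$$

These numbers depend only on the game. We use the lemmas for only countably many parameter values, so we may fix a path on which all their conclusions hold.

Let $\bar c=\limsup f_t$. By Lemma 1(b), every index is at most $\bar c+o(1)$. Together with (2), this shows that every action $j$ satisfies

$$N^j_t(\bar c-x^j_t)\le t\big(\bar c-f_t+m\gamma+o(1)\big). \tag{6}$$

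It suffices to prove that $\bar c\le c(a^*)+\Delta/2$. Indeed, for $j\in A_k\setminus\{a_k^*\}$ we have

$$\big(c(a^*)+\Delta\big)X^j_t-o(t)\le C^j_t\le\bar c\,(X^j_t+\gamma_kt)+o(t),$$

which then gives the stated bound. So suppose that $\bar c>c(a^*)+\Delta/2$.

*Step 1. There is a profile $a^0$ with $|c(a^0)-\bar c|<4\eta$. Moreover, at infinitely many dates some action in $a^0$ does not have its owner's largest counter.*

Choose rationals

$$\alpha\in(\bar c-2\eta,\bar c-\eta),\qquad\beta\in(\bar c+\eta,\bar c+2\eta),\qquad v\in\big((1-\kappa)\bar c,\ \bar c\big).$$

Fix $t_1\ge t_0$ such that $(1-\kappa)f_\tau\le v$ for all $\tau\ge t_1$. Let $T\to\infty$ with $f_T\to\bar c$. Lemma 4 applies with $\chi=(\bar c-v)/2$.

Every action has been played between $t_1$ and the records that Lemma 4 provides, once $T$ is large. At these records all actions are therefore $K$-close. By (2), $w_ky^k_t=f_t+o(1)$, where $v\le f_t\le\bar c+o(1)$. As $\kappa+m\gamma<\eta$, it follows that $y^k_t\in[\alpha,\beta]$.

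The profile $a^*$ is good. A profile that is neither good nor bad has expected loss within $4\eta$ of $\bar c$, and by genericity there is at most one such profile. If the assertion of Step 1 failed, these records would be pivotal. There are at least $\chi T/3$ of them, contradicting Lemma 5.

Write $c^0=c(a^0)$. The next two steps show that $a^0$ accounts for most of the history, which contradicts Step 1.

*Step 2. $\liminf f_t\ge c^0-\zeta$.*

Now put $\alpha=c^0-\Delta/2$, $\beta=c^0-2\eta$ and $v=c^0-6\eta$. Every profile is good or bad, and

$$v/(1-\kappa)\le c^0-5\eta<\bar c.$$

Suppose that $f_u<c^0-\zeta$ for arbitrarily large $u$. Let $t_1-1$ be the last date before $u$ with $f\ge v$. Let $T$ be the first date after $u$ with $(1-\kappa)f_T>v$. Both exist, and $t_1\to\infty$ with $u$. We have $-1\le\Phi_{t_1}<0$ and $\Phi_T\ge\kappa vT$, so Lemma 4 applies.

Let $t$ be one of the records it provides. Then $t>u$, because $\Phi$ is negative on $[t_1,u]$.

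Since $\Phi_u<-(\zeta-6\eta)u$, some profile with expected loss below $v$ was played in $[t_1,u)$. This profile is good, and it is $K$-close at $t$.

The same inequality gives $u-t_1\ge\zeta u/2$, and hence $t-t_1\ge\zeta t/2$. Each player therefore has an action $j$, played in $[t_1,t)$, with $N^j_t\ge\zeta t/(2m)$. As $\bar c-f_t<10\eta$, (6) gives

$$x^j_t\ge\bar c-22m\eta/\zeta=\bar c-0.22\,\Delta.$$

This action is $K$-close, so $y^k_t\ge\alpha$. Also $y^k_t\le f_t+o(1)\le\beta$. These records are thus pivotal, again contradicting Lemma 5.

*Step 3. For large $T$, the profile $a^0$ is played in at least three quarters of the first $T$ periods.*

By Steps 1 and 2, at all late dates

$$c^0-2\zeta\le f_t\le c^0+\zeta, \tag{7}$$

and the right side of (6) is at most $2\zeta t$.

Fix a large $T$. Call a period *thin* if somebody plays an action whose current counter is below $2\theta T$. Every play adds one to a counter, so there are at most $3m\theta T$ thin periods.

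Call $\sigma\le T$ *clear* if, for every $r\ge1$, at most $\eta_1r/8$ of the periods in $[\sigma,\sigma+r)$ are thin. Scanning from left to right covers the dates that are not clear by disjoint intervals, in each of which thin periods have a share above $\eta_1/8$. Hence at most $96m\theta T/\Delta$ dates are not clear.

Let $\sigma$ be clear, let $b=a_\sigma$, and suppose that $c(b)<c^0$. We claim that $\sigma$ does not favor $b$ forever, with parameters $\varepsilon_1$ and $L_1$. Suppose that it does.

Period $\sigma$ is not thin, so $N^{b_k}_\sigma\ge2\theta T$ for all $k$. In particular $\sigma$ is late. By (6),

$$x^{b_k}_\sigma\ge\bar c-\zeta/\theta\ge c(b)+\eta_1.$$

Also $x^{b_k}_\sigma\le\bar c+o(1)$. Thus Lemma 3 applies with $\eta_1$ and $K=0$.

We show by induction that no $j\ne b_k$ with $N^j_\sigma\ge\theta T$ is played at any $s=\sigma+r$ with $r\le\theta T$. If this holds before $s$, then every period in $[\sigma,s)$ with a profile other than $b$ is thin. Since $\sigma$ is clear, $B_s\le\eta_1r/8$. Lemma 3(b) now excludes $j$ at $s$, because $N^{b_k}_s\le2T$ and $\gamma<\eta_1\theta/4$.

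The average expected loss over the $\lfloor\theta T\rfloor$ periods starting at $\sigma$ is therefore at most $c(b)+\eta_1/8\le c^0-\Delta/2$. But by (7), the sum of $c(a_s)-c^0$ over these periods is at least $-5\zeta T=-\theta\Delta T/4$. This contradiction proves the claim.

Apply Lemma 2(b) to the set of dates with $c(a_\sigma)<c^0$, taking $b_\sigma=a_\sigma$. There are only finitely many possible values of $c^0$, so this is legitimate. By the claim, the frequency of these dates up to $T$ is at most

$$96m\theta/(p\Delta)+o(1)<\Delta/10.$$

If $q$ is the frequency of dates with $c(a_\sigma)>c^0$, then (7) gives $\Delta q-\Delta/10\le\zeta$. So $q\le0.15$. By genericity, $a^0$ is played at all remaining dates, which proves Step 3.

Finally, $N^i_T=N^i_0+\gamma_kT+(1-\gamma_k)X^i_T$. By Step 3, each action in $a^0$ has its owner's largest counter at all late dates. This contradicts Step 1. ∎

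### 3.4 Stag hunts

In a stag hunt the players' average losses need not move together, so Lemma 4 is not available. Its place is taken by the observation that a safe action never builds up a lasting lead.

**Proposition 3** Consider a stag hunt with rich shocks. There is $\bar\gamma>0$, depending only on the game, with the following property. If $0<\gamma_k\le\bar\gamma$ for all $k$, then from every initial condition, almost surely, the upper limiting frequency with which player $k$ stays out is at most $2\gamma_k/\Delta$.

**Proof.** Put $\eta=\Delta/4$, $\zeta=\eta\Delta/12$ and $\bar\gamma=\eta\zeta^2/(200n)$. For a given player $k$, write $x,N,C$ for joining, $x',N',C',X'$ for staying out, and $h=h_k$. Since $C'_t=hX'_t+o(t)$,

$$(h-x'_t)N'_t=\gamma_kh(t-X'_t)+o(t). \tag{8}$$

In particular, $x'_t\le h+o(1)$.

We first show that $a^*$ is often close. Let $\varepsilon_0=\underline\gamma^2\Delta/4$, and let $t$ be a late $(\varepsilon_0,K_0)$-quiet date at which $k$ stays out. Suppose that she last joined at $\tau=t-r$. Put $\ell=x_\tau\le x'_\tau\le h+\varepsilon_0$. Then

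$$C_t-\ell N_t\le1-\gamma_k\ell r,\qquad \ell N'_t-C'_t\le2+K_0+(\ell-h+\varepsilon_0)r.$$

It follows that

$$x_t-x'_t\le\frac{3+K_0}{\gamma_kt}+\frac rt\left[\frac{\max(\ell-h+\varepsilon_0,0)}{\gamma_k}-\gamma_k\ell\right].$$

The bracket is clearly nonpositive if $\ell\le h-\varepsilon_0$. Otherwise $\ell\ge\Delta/2$, and the bracket is at most $2\varepsilon_0/\gamma_k-\gamma_k\Delta/2\le0$.

By Lemma 1(c), there is thus a constant $K$ such that $a^*$ is $K$-close on a set of dates of positive lower density. Take $\varepsilon=\underline\gamma$ and a large $L>K/\underline\gamma$. By Lemma 2(b), there are arbitrarily late dates $\sigma$ at which $a^*$ is $K$-close and which favor $a^*$ forever. Fix a late one.

Let $B_s$ count the periods in $[\sigma,s)$ in which $a^*$ is not played. We prove by induction that

$$B_s\le\eta(s-\sigma)/8\quad\text{for all }s\ge\sigma+L. \tag{9}$$

Consider a date $s=\sigma+r$ such that either $r\le L$ or the inequality in (9) holds at $s$. Put $z=c_k(a^*)+\eta\le h-3\eta$. As in Lemma 3(a), the surplus of joining at the level $z$ is no smaller at $s$ than at $\sigma$. That is,

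$$N_s(x_s-z)\le N_\sigma(x_\sigma-z). \tag{10}$$

Hence $x_s\le\max(z,\,x'_\sigma+K/\sigma)\le h+\gamma_k$.

Suppose that $k$ stays out at $s$, having done so $P$ times in $[\sigma,s)$. Put $\hat h=h+\Delta$ if $r\le L$, and $\hat h=h$ otherwise. We have

$$C'_\sigma+\hat hP-\varepsilon r\le C'_s\le x_sN'_s\le x_s(N'_\sigma+P+\gamma_kr).$$

Therefore

$$(\hat h-x_s)P\le(x_s-x'_\sigma)N'_\sigma+2\gamma_kr. \tag{11}$$

We claim that

$$P\le2K/\zeta+12\gamma_kr/\zeta^2. \tag{12}$$

There are three cases.

First, suppose that $x'_\sigma\le h-\zeta$. Then (8) gives $N'_\sigma\le2\gamma_k\sigma/\zeta$, so $N_\sigma\ge\sigma/2$ and $x_s-x'_\sigma\le(K+2r)/\sigma$. Also $\hat h-x_s\ge\zeta/2$. So (11) gives (12).

Second, suppose that $x'_\sigma>h-\zeta$, and that either $r\le L$ or $x_s\le h-\zeta/2$. Then $x_s-x'_\sigma\le K/\sigma$ and $\hat h-x_s\ge\zeta/2$. Again (11) gives (12).

Third, suppose that $x'_\sigma>h-\zeta$, $r>L$ and $x_s>h-\zeta/2$. Here $N_s-N_\sigma\ge r/2$ and $x_s-z\ge2\eta$. So (10) gives $x_\sigma-x_s\ge\eta r/\sigma$. Moreover $N'_\sigma\ge4\gamma_k\sigma/\eta$: this is immediate if $X'_\sigma\ge\sigma/2$, and follows from (8) otherwise. The right side of (11) is then at most $K-2\gamma_kr$, while the left side is at least $-\gamma_kr$. As $r>K/\gamma_k$, this case cannot occur.

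To obtain (9) at a date $s$, apply (12) to the last date in $[\sigma,s)$ at which each player stayed out. This gives

$$B_s\le n(1+2K/\zeta)+0.06\,\eta(s-\sigma),$$

which implies (9) when $L$ is large.

Thus (10) holds forever, and $\limsup x_s\le z$. By Lemma 1(b), $\limsup x'_s\le h-3\eta$. Finally, (8) gives $\limsup X'_s/s\le\gamma_k/(3\eta)\le2\gamma_k/\Delta$. ∎

### 3.5 Other games

In Propositions 2 and 3, departures from the selected profile have frequency $O(\gamma)$. In any game, a profile cannot be that stable if all players gain by leaving it together. This applies, for example, to mutual defection in the prisoner's dilemma and to every inefficient pure equilibrium of the minimum-effort game.

**Proposition 4** Consider any game with rich shocks, and let all players have the same $\gamma>0$. Let $a$ and $b$ be profiles with $b_k\ne a_k$ and $c_k(b)<c_k(a)$ for all $k$. If $\gamma$ is sufficiently small, then almost surely the upper limiting frequency of profiles other than $a$ is at least $\sqrt{\gamma\Delta}/12$.

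**Proof.** Put $e=\sqrt{\gamma\Delta}/12$, which exceeds $\gamma$ when $\gamma$ is small. Suppose that the frequency of other profiles is eventually below $e$. At late dates we then have

$$|x^{a_k}_t-c_k(a)|\le3e,\qquad N^{a_k}_t\ge t/2,\qquad N^{b_k}_t\le3et.$$

Consider the $(e,K_0)$-quiet dates $t$ such that every interval $[\tau,t]$ contains at most $4e(t-\tau+1)$ periods without $a$. For large $K_0$ these dates have lower density at least $1/2$. This follows from Lemma 1(c) and the covering argument of Step 3, run from right to left.

At such a date $a_t=a$. Suppose that $b_k$ was last played at $\tau=t-r$. Put $\ell=x^{a_k}_\tau$, so that $\ell\ge x^{b_k}_\tau$ and $\ell\ge\Delta/2$. Then

$$C^{b_k}_t-\ell N^{b_k}_t\le1-\gamma\ell r,\qquad \ell N^{a_k}_t-C^{a_k}_t\le K_0+12er.$$

Hence

$$t\,(x^{b_k}_t-x^{a_k}_t)\le\frac1\gamma+2K_0+\Big(24e-\frac{\gamma\Delta}{6e}\Big)r=\frac1\gamma+2K_0=:K.$$

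Take $\eta=\Delta/4$, and take $\varepsilon$ and $L\ge K/\gamma$ as in Lemma 3. By Lemma 2(b), there are arbitrarily late dates $\sigma$ at which $a$ is played, at which $b$ is $K$-close, and which favor $b$ forever. Lemma 3 applies at these dates.

Part (c) of that lemma gives $B_{\sigma+L}\le\eta L/8$. For $L\le r\le\eta\sigma/8$ we have $N^{b_k}_{\sigma+r}<\eta\sigma/4$, while every counter is at least $\gamma\sigma$. By part (b) and induction, $b$ is played in all these periods. For small $\gamma$, this raises the frequency of profiles other than $a$ above $e$, a contradiction. ∎

## 4 Extensions

Several questions remain open. First, our results are asymptotic. The thresholds $\bar\gamma$ in the proofs are very small, and we have not bounded the time needed to find the optimum.

Second, we do not know whether Proposition 2 holds without genericity, or with idiosyncratic shocks too small to reverse every ranking. Genericity ensures that at most one profile is neither clearly better nor clearly worse than the players' past average.

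Third, Propositions 2 and 3 cover two classes of games with aligned interests. It would be useful to know whether efficient play also emerges globally in minimum-effort games, for which Proposition 4 gives only a local conclusion.

Finally, Heller and Sarin also find endogenous experimentation when payoffs are gains and foregone payoffs are inflated. There the players' total scores no longer follow a single common process. A counterpart of Lemma 4 would be the first step in extending our results to those rules.

## 5 References

1. M. Banchio and G. Mantegazza (2023): "Artificial intelligence and spontaneous collusion," arXiv:2202.05946.

2. L. Blume (1993): "The statistical mechanics of strategic interaction," Games and Economic Behavior, 5, 387-424.

3. G. Chasparis, A. Arapostathis and J. Shamma (2013): "Aspiration learning in coordination games," SIAM Journal on Control and Optimization, 51, 465-490.

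4. C. Claus and C. Boutilier (1998): "The dynamics of reinforcement learning in cooperative multiagent systems," Proceedings of AAAI, 746-752.

5. C. Douglas, F. Provost and A. Sundararajan (2026): "The illusion of collusion," arXiv:2411.16574.

6. K. Hansen, K. Misra and M. Pai (2021): "Algorithmic collusion: Supra-competitive prices via independent algorithms," Marketing Science, 40, 1-12.

7. D. Heller and R. Sarin (2000): "Parametric adaptive learning," mimeo, University of Chicago and Texas A&M University.

8. M. Kandori, G. Mailath and R. Rob (1993): "Learning, mutation, and long run equilibria in games," Econometrica, 61, 29-56.

9. R. Karandikar, D. Mookherjee, D. Ray and F. Vega-Redondo (1998): "Evolving aspirations and cooperation," Journal of Economic Theory, 80, 292-331.

10. M. Lauer and M. Riedmiller (2000): "An algorithm for distributed reinforcement learning in cooperative multi-agent systems," Proceedings of ICML, 535-542.

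11. J. Marden, H. P. Young and L. Pao (2014): "Achieving Pareto optimality through distributed learning," SIAM Journal on Control and Optimization, 52, 2753-2770.

12. A. Pazgal (1997): "Satisficing leads to cooperation in mutual interests games," International Journal of Game Theory, 26, 439-453.

13. X. Wang and T. Sandholm (2002): "Reinforcement learning to play an optimal Nash equilibrium in team Markov games," Advances in Neural Information Processing Systems, 15.

14. E. Wei and S. Luke (2016): "Lenient learning in independent-learner stochastic cooperative games," Journal of Machine Learning Research, 17, 1-42.

15. B. Yongacoglu, G. Arslan and S. Yüksel (2022): "Decentralized learning for optimality in stochastic dynamic teams and games with local control and global state information," IEEE Transactions on Automatic Control, 67, 5230-5245.

16. H. P. Young (1993): "The evolution of conventions," Econometrica, 61, 57-84.
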